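# Maximum likelihood with a slightly overstated variance finds the number of Gaussian mixture components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mis-specification of a mixture model is usually studied as a source of bias. We ask whether it can be put to use. Given $n$ samples from a univariate mixture of $k$ unit-variance Gaussians, we fit a location mixture with variance $1+s$, with no penalty and no limit on the number of components. For means in a bounded interval, we prove that the probability of fitting more than $k$ components vanishes if and only if the Kullback–Leibler bias caused by the wrong variance is much larger than $1/n$. The guarantee needs no separation condition and covers every fixed point of the EM algorithm. It follows that, as $s\to0$, the fit has exactly $k$ components with probability tending to one if and only if $s\gg n^{-1/2}$. Over-fitting is excluded uniformly over all $k$-component mixtures if and only if $s\gg n^{-1/(2k)}$. For unrestricted means, the order is recovered if and only if $s$ decays more slowly than every power of $n$.

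## 1 Introduction

Choosing the number of components is a basic difficulty in fitting a mixture model. An extra component never lowers the likelihood, so the number is normally determined by a penalty [9, 13], a regularized convex program [5], or a spectral threshold [7]. The nonparametric maximum likelihood estimator (NPMLE) [10, 11] uses none of these devices, yet it is sparse. For Gaussian location mixtures with a sub-Gaussian mixing measure, it has $O(\log n)$ atoms [14]. For a finite true mixture and bounded means, Zhang and Volgushev [18] prove a parametric rate, and Han, Shen and Wu [8] show that the number of atoms is bounded in probability. These results concern a correctly specified variance, and they do not identify the true order.

Our question comes from Theorem 3 of Dwivedi et al. [6]. They fit the model $\pi\mathcal N(-\theta,\sigma^2)+(1-\pi)\mathcal N(\theta,\sigma^2)$, with $\pi\ne1/2$, to a balanced mixture with means $\pm\theta^*$ and the smaller variance $\sigma^2-\theta^{*2}$. They prove that population EM has a unique fixed point. Since the data have mean zero, that fixed point is $\theta=0$. The overstated variance has merged the two fitted components exactly. *Can the variance be overstated just enough to remove every superfluous component and keep every true one?*

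We show that it can, and we determine how much overstatement is needed in two settings.

- *Bounded means.* The probability of over-fitting is controlled from above and below by the model bias, the Kullback–Leibler (KL) divergence from the truth to the fitted class. Bounds on this bias give sharp pointwise and uniform thresholds. For $k=2$, the true model in [6] turns out to be least favorable.
- *Unrestricted means.* The extreme observations create additional atoms, and no polynomially small overstatement reliably removes them. Any overstatement that vanishes more slowly succeeds.

| Fitted means | True mixture | Property, with probability tending to one | Necessary and sufficient condition |
|---|---|---|---|
| in $[-R,R]$ | fixed | exactly $k$ components | $n^{1/2}s\to\infty$ |
| in $[-R,R]$ | worst case | at most $k$ components | $n^{1/(2k)}s\to\infty$ |
| in $\mathbb R$ | fixed | exactly $k$ components | $n^as\to\infty$ for every $a>0$ |

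**Table 1.** Thresholds for the NPMLE with fitted variance $1+s$, where $s\to0$.

That a large variance merges components is familiar from deterministic annealing [15]. Serov, Balanov and Bendory [16] find the variance at which total collapse becomes locally stable in equal-weight mixtures. Aragam and Yang [1] compute the NPMLE over a range of variances. They observe that it often has about one atom per well-separated mode, and bound the number of atoms through the range of the data. Here the overstatement vanishes, and the atom count is exact.

Our proofs use several existing ideas. Sign changes of mixture densities were studied by Lindsay and Roeder [12]. Balanov and Bendory [2] count zeros of the likelihood gradient to bound the order of population stationary points under the correct variance. We develop a quantitative form of such counting that survives sampling noise. The moment comparisons are in the spirit of Wu and Yang [17] and of [18]. The effect of extreme observations parallels the fluctuations of the random energy model [3].

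Section 2 describes the estimator. Sections 3 and 4 treat bounded and unrestricted means, and Section 5 discusses limitations. All proofs are in the appendix.

**Notation:** We write $\phi_v$ for the density of $\mathcal N(0,v)$, $\phi=\phi_1$, and $\chi^2(\mathbb P,\mathbb Q)=\int(p-q)^2/q$. The empirical measure is $\mathbb P_n$. Positive constants $c,C$ depend only on $(k,R)$, and $C_*$ depends only on the true mixture. Their values may change between lines.

## 2 Problem set-up

The observations $X_1,\dots,X_n$ are i.i.d. from $\mathbb P_*$, with density

$$p_*=G_**\phi,\qquad G_*=\sum_{j=1}^kw_j^*\delta_{\theta_j^*}.$$

The weights are positive, and the atoms are distinct points of $\Theta=[-R,R]$. For $s\in[0,1/4]$ and a probability measure $G$, the fitted law $\mathbb P_G$ has density $p_G=G*\phi_{1+s}$. Let $\widehat G$ maximize the concave function $\ell_n(G)=\mathbb P_n\log p_G$ over all probability measures on $\Theta$, and let $\widehat k$ be its number of support points. The *model bias* is

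$$\mathcal B=\mathcal B(G_*,s)=\min_{G\text{ on }\Theta}\mathrm{KL}(\mathbb P_*,\mathbb P_G).$$

### 2.1 Stationary points and the EM algorithm

Lindsay's gradient function [11] is

$$D_G(\theta)=\mathbb P_n\left[\frac{\phi_{1+s}(X-\theta)}{p_G(X)}\right]-1.$$

We write $\overline D_G$ for its population version, with $\mathbb P_*$ in place of $\mathbb P_n$. The inequality $\log x\le x-1$ gives

$$\ell_n(G')-\ell_n(G)\le\int D_G\,dG',\tag{1}$$

with equality only if $p_{G'}=p_G$ at all observations. A measure $G$ is a maximizer if and only if $D_G\le0$ on the parameter set, and in that case $D_G=0$ on its support [11].

Call $G$ *stationary* if at every support point $t$ we have

$$D_G(t)=0,\qquad D_G'(t)\ge0\ \text{ if }t>-R,\qquad D_G'(t)\le0\ \text{ if }t<R.\tag{2}$$

In particular, $\widehat G$ is stationary. For $G=\sum_{j=1}^mw_j\delta_{\theta_j}$, the sample EM update with means in $\Theta$ is

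$$w_j^+=w_j\big(1+D_G(\theta_j)\big),\qquad \theta_j^+=\mathrm{Proj}_\Theta\left(\theta_j+(1+s)\frac{D_G'(\theta_j)}{1+D_G(\theta_j)}\right).\tag{3}$$

This map is continuous on a compact parameter set, and it strictly increases $\ell_n$ unless (2) holds. Every limit point of EM is therefore stationary.

## 3 Guarantees for means in a bounded interval

### 3.1 The projection and its bias

At the population level, an overstated variance never creates a component.

**Proposition 1.** *The KL projection $\overline G$ attaining $\mathcal B$ is unique and has at most $k$ atoms.*

Hence $\overline G$ is also the unique projection onto mixtures with at most $m$ components, for every $m\ge k$. The next result describes the size of the bias.

**Proposition 2.** *For all $G_*$ and $s$, we have $cs^{2k}\le\mathcal B(G_*,s)\le Cs^2$. Both orders are attained:*

*(a) For fixed $G_*$, we have $\liminf_{s\downarrow0}\mathcal B(G_*,s)/s^2>0$.*

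*(b) If $G_*$ is the $k$-point Gauss–Hermite quadrature of $\mathcal N(0,s)$, which lies in $\Theta$ for small $s$, then $\mathcal B(G_*,s)\le Cs^{2k}$.*

For $k=2$, the measure in (b) is $\frac12(\delta_{-\sqrt s}+\delta_{\sqrt s})$. After rescaling, this is the true model in Theorem 3 of [6].

### 3.2 The number of fitted components

Our main result shows that the product $n\mathcal B$ decides whether Proposition 1 carries over to the sample.

**Theorem 1.** *The following statements hold for all $G_*$, all $s\in[0,1/4]$ and all $n\ge C$.*

*(a) With probability at least $1-C/(n\mathcal B)$, every stationary measure has at most $k$ support points. On the same event, a stationary measure with $k$ atoms, all in $(-R,R)$, is the unique global maximizer of $\ell_n$.*

*(b) Conversely, $\mathbb P(\widehat k>k)\ge c\,e^{-Cn\mathcal B}$.*

Thus, along any sequence of $k$-component truths and variances,

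$$\mathbb P(\widehat k>k)\to0\quad\Longleftrightarrow\quad n\mathcal B\to\infty.$$

The constants do not depend on the true weights or separations. Part (a) applies simultaneously to EM runs with any number of components and any initialization. Part (b) includes $s=0$, so the correctly specified NPMLE is inconsistent for the order.

**Corollary 1.** *Let $s=s_n\to0$.*

*(a) For fixed $G_*$ with atoms in $(-R,R)$, we have $\mathbb P(\widehat k=k)\to1$ if and only if $\sqrt n\,s_n\to\infty$. In that case, the fitted weights and means have error $O_P(s_n)$.*

*(b) The supremum of $\mathbb P(\widehat k>k)$ over all $k$-atomic $G_*$ on $\Theta$ tends to zero if and only if $n^{1/(2k)}s_n\to\infty$.*

For example, $s_n=(\log n)/\sqrt n$ recovers the order and estimates every parameter at the parametric rate up to a logarithm. It requires no upper bound on $k$. Combining Theorem 1 with the population result of [2] shows that over-parameterized EM finds this estimator.

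**Corollary 2.** *Fix $G_*$ and an initialization with $m\ge k$ distinct means and positive weights. Let $R$ be sufficiently large, depending on these two measures. If $s_n\to0$ and $\sqrt n\,s_n\to\infty$, then with probability tending to one the iterates (3) converge weakly to $\widehat G$, which has exactly $k$ atoms.*

In other words, the $m-k$ superfluous components merge or vanish without any pruning step.

## 4 Guarantees for unrestricted means

Let $\widetilde G$ maximize $\ell_n$ over all probability measures on $\mathbb R$, and let $\widetilde k$ be its number of atoms. This is the usual Kiefer–Wolfowitz estimator, computed with variance $1+s$.

**Theorem 2.** *Fix $G_*$ and let $s_n\to0$. Then $\mathbb P(\widetilde k=k)\to1$ if and only if $n^as_n\to\infty$ for every $a>0$.*

For instance, $s_n=e^{-\sqrt{\log n}}$ recovers the order of every finite mixture, whereas $s_n=n^{-0.01}$ is inconsistent at every finite mixture. The reason is that at $\theta\approx(1-\gamma)\sqrt{2\log n}$, with $\gamma$ small, the largest observations raise the gradient function by $n^{-\gamma^2+o(1)}$ with probability bounded away from zero. The overstatement must outweigh this effect for every small $\gamma$.

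## 5 Discussion

Mis-specification is known to make some estimates of the order diverge [4]. Our results identify a mis-specification that turns an inconsistent estimate into a consistent one. They concern the behavior of the likelihood itself, and we do not claim better error probabilities than the minimax procedure of [7]. The constants in Theorem 1 come from a compactness argument and are not explicit, and Corollary 2 gives no iteration count.

The restriction to one dimension cannot simply be removed, because Proposition 1 fails in the plane.

**Proposition 3.** *Let $\Theta$ be the closed unit disc, and let the true and fitted covariances be $I_2$ and $(1+s)I_2$. Let $G_*$ be uniform on the vertices of a centered equilateral triangle with sufficiently small circumradius $\rho>0$. For all sufficiently small $s>0$, the KL projection has more than three support points.*

It remains to determine which multivariate configurations avoid this effect.

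## A Supplementary material

Section A.1 proves the theorems, Section A.2 the propositions, and Section A.3 the corollaries. The logical order is Theorem 1(a), Propositions 1 and 2, Theorem 1(b), the corollaries, and Theorem 2.

### A.1 Proofs for the number of fitted components

#### A.1.1 Notation and auxiliary results

For two probability measures, put $d_K(\mu,H)=\max_{1\le j\le2K}|\int t^j\,d(\mu-H)|$. Define

$$\mu_G=G*\mathcal N(0,s),\qquad \Delta(G)=d_k(\mu_G,G_*),\qquad h_G=p_*-p_G=(G_*-\mu_G)*\phi,$$

and $Q_*(t)=\prod_{j=1}^k(t-\theta_j^*)$. Throughout, $Z$ is standard normal.

**Lemma 1.** *Let $K\le2k+1$. Let $Q$ be monic of degree $K$ with roots in $\Theta$, and let $H$ be a probability measure on those roots. For any probability measure $\mu$ with $2K$ finite moments, we have $\int Q^2d\mu\le Cd_K(\mu,H)$. Moreover, every smooth $f:\mathbb R\to\mathbb C$ satisfies*

$$\Big|\int f\,d(\mu-H)\Big|\le Cd_K(\mu,H)\max_{j<2K}\sup_\Theta|f^{(j)}|+\int Q(t)^2\sup_{|\xi|\le R\vee|t|}|f^{(2K)}(\xi)|\,d\mu(t).$$

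*Proof.* The polynomial $Q^2$ has bounded coefficients and $\int Q^2dH=0$, which gives the first claim. For the second, interpolate $f$ at the $2K$ roots of $Q^2$ in Newton form. A divided difference of order $j$ is bounded by the supremum of $|f^{(j)}|/j!$ over the convex hull of its nodes. The interpolating polynomial therefore contributes the first term. The remainder is $Q^2$ times a divided difference of order $2K$, and it contributes the second. □

**Lemma 2.** *There is $L=L(k,R)$ such that, for every $G$ on $\Theta$ and $z\in\mathbb C$,*

$$|h_G(z)|\le C\Delta(G)|\phi(z)|e^{|z|^2/5},\qquad \int_{-L}^L|h_G|\ge c\Delta(G).\tag{4}$$

*Consequently,*

$$c\Delta(G)^2\le\mathrm{KL}(\mathbb P_*,\mathbb P_G)\le C\Delta(G)^2,\qquad \chi^2(\mathbb P_G,\mathbb P_*)\le C\Delta(G)^2.\tag{5}$$

*Proof.* Apply Lemma 1 to $f(t)=\phi(z-t)$, with $H=G_*$ and $\mu=\mu_G$. For real $\xi$ and $j\le2k$,

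$$|f^{(j)}(\xi)|\le C(1+|z|)^{2k}|\phi(z)|e^{|z||\xi|}.$$

Under $\mu_G$, write $t=\theta+\sqrt sZ$ with $\theta\sim G$, so that $R\vee|t|\le R+\sqrt s|Z|$. The $L^6$ and $L^2$ norms are equivalent on polynomials in $Z$ of degree at most $k$. Hölder's inequality with exponents $3$ and $3/2$ thus gives, for each $\theta$,

$$\mathbb E\big[Q_*(\theta+\sqrt sZ)^2e^{|z|\sqrt s|Z|}\big]\le Ce^{3s|z|^2/4}\,\mathbb E\,Q_*(\theta+\sqrt sZ)^2.$$

Integrate over $G$ and use $\int Q_*^2d\mu_G\le C\Delta(G)$. Since $3s/4\le3/16<1/5$, the first bound in (4) follows.

The Hermite polynomials satisfy $\int\mathrm{He}_j\,h_G=\int t^jd(G_*-\mu_G)$. By the first bound, the region $|x|>L$ contributes at most $\Delta(G)/2$ to each such integral with $j\le2k$, once $L$ is large. This proves the second bound.

Pinsker's inequality now gives the lower bound in (5). The upper bounds follow from (4), the inequality $\mathrm{KL}\le\chi^2$, and $\min(p_*,p_G)(x)\ge ce^{-x^2/2-R|x|}$. □

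**Sampling error.** Suppose the sample comes from a Gaussian location mixture $\mathbb P$ with means in $\Theta$ and variance in $[1,5/4]$. Let $F$ and $F_n$ be the true and empirical distribution functions, and set $W_n=\int e^{x^2/10}|F_n-F|\,dx$. Since $\sqrt{F(1-F)}\le Ce^{-x^2/5+C|x|}$, Minkowski's inequality and integration by parts give, respectively,

$$\mathbb EW_n^2\le C/n,\qquad |(\mathbb P_n-\mathbb P)g|\le CW_n\quad\text{whenever }|g'(x)|\le Ce^{C|x|}.\tag{6}$$

The second bound is deterministic, so $g$ may depend on the data. When applying it, we use that $p_G/\phi_{1+s}$ lies between $ce^{-R|x|}$ and $e^{R|x|}$ and has logarithmic derivative in $[-R,R]$.

**Counting zeros.** Write $\partial=d/dx$. By Rolle's theorem, applying $\partial-\lambda$ with real $\lambda$ loses at most one real zero, counted with multiplicity. Hence a nonzero real solution of $\prod_{i=1}^N(\partial-\lambda_i)\psi=0$, with real $\lambda_i$, has at most $N-1$ real zeros.

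For a $k$-atomic measure, let $\beta$ list its ordered means and its first $k-1$ weights.

**Lemma 3.** *Fix $G_*$ with atoms in $(-R,R)$, and let $s_n\to0$. Then $\widehat G\to G_*$ weakly in probability. With probability tending to one, we have $\widehat k\ge k$, and $\widehat k=k$ implies*

$$\|\widehat\beta-\beta^*\|\le C_*s_n+O_P(n^{-1/2}).$$

*Here $C_*$ does not depend on $R$. The same conclusions hold for $\widetilde G$.*

*Proof.* Consider $f_{G,s}=\log\frac{p_*+G*\phi_{1+s}}{2p_*}$, for $s\in[0,1/4]$ and $G$ in the vaguely compact set of sub-probability measures on $\mathbb R$. These functions are continuous in $(G,s)$ and bounded in absolute value by $C_*(1+x^2)$. They therefore obey a uniform law of large numbers. By Jensen's inequality and identifiability, $\mathbb P_*f_{G,0}<0$ unless $G=G_*$.

On the other hand, concavity, optimality and $\phi_{1+s}\ge(1+s)^{-1/2}\phi$ give

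$$\mathbb P_nf_{\widehat G,s}\ge\tfrac12\mathbb P_n\log(p_{\widehat G}/p_*)\ge-s/4.$$

This proves weak convergence, and hence $\widehat k\ge k$ with probability tending to one.

When $\widehat k=k$, the vector $\widehat\beta$ is close to $\beta^*$ and solves the score equation. Near $(\beta^*,0)$, the second derivatives of the log density in $(\beta,s)$ are continuous and bounded by $C_*(1+x^4)$. Taylor expansion gives

$$0=\nabla_\beta\ell_n(\beta^*,0)-(I+o_P(1))(\widehat\beta-\beta^*)+(J+o_P(1))s_n,$$

where $I$ is the Fisher information and $J$ depends only on $G_*$. The first term is $O_P(n^{-1/2})$. The matrix $I$ is nonsingular because the functions $\phi(\cdot-\theta_j^*)$ and $\phi'(\cdot-\theta_j^*)$ are linearly independent. The bound follows, and the argument for $\widetilde G$ is identical. □

#### A.1.2 Proof of Theorem 1(a)

The claim is vacuous for $s=0$, so let $s>0$. We test the stationarity equations against a function that has the same sign as the residual $h_G$. Define

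$$\Lambda_G(\psi)=\int\psi\,\frac{\phi_{1+s}}{p_G}\,d(\mathbb P_n-\mathbb P_G).$$

Put $\lambda=t/(1+s)$. Completing the square and then differentiating in $\lambda$ gives

$$\Lambda_G(e^{\lambda x})=e^{\lambda t/2}D_G(t),\qquad \Lambda_G(xe^{\lambda x})=e^{\lambda t/2}\big[tD_G(t)+(1+s)D_G'(t)\big].\tag{7}$$

**Step 1: a positivity bound.** Let $\Psi$ be the set of nonzero real functions that solve $\prod_{i=1}^{2k+1}(\partial-\lambda_i)\psi=0$ for some $\lambda_i\in\Theta$. We claim that there is $c_0=c_0(k,R)>0$ such that

$$W_n<c_0\Delta(G),\quad \psi\in\Psi,\quad \psi h_G\ge0\text{ on }\mathbb R\quad\Longrightarrow\quad\Lambda_G(\psi)>0.\tag{8}$$

Normalize $\psi$ by $\max_{j\le2k}|\psi^{(j)}(0)|=1$. The differential equation has bounded coefficients, so $|\psi(z)|+|\psi'(z)|\le Ce^{C|z|}$ on $\mathbb C$. By (6),

$$\Lambda_G(\psi)\ge\int\psi h_G\frac{\phi_{1+s}}{p_G}\,dx-CW_n\ge c\int_0^1|\psi h_G|\,dx-CW_n.$$

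It remains to bound $\int_0^1|\psi h_G|/\Delta(G)$ away from zero, uniformly over $\psi,G,G_*$ and $s$. Suppose it tends to zero along a sequence. By (4) and Montel's theorem, both $\psi$ and $h_G/\Delta(G)$ converge locally uniformly to entire functions along a subsequence. The first limit is nonzero by the normalization, and the second is nonzero by (4). Their product vanishes on $[0,1]$, which is impossible. This proves (8).

From now on, we work on the event $W_n<c_0\inf_G\Delta(G)$. By (5), (6) and Markov's inequality, it has probability at least $1-C/(n\mathcal B)$.

**Step 2: at most $k$ support points.** Since $\mu_G$ has a density,

$$Q_*(\partial)^2\,\frac{h_G}{\phi}(x)=-\int Q_*(t)^2e^{tx-t^2/2}\,d\mu_G(t)<0.$$

Thus $h_G$ has at most $2k$ real zeros. It integrates to zero, and it is negative near $\pm\infty$ because $s>0$. It therefore has $2r$ sign changes for some $1\le r\le k$.

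Suppose that a stationary $G$ has support points $t_0<\dots<t_r$. Put $\lambda_j=t_j/(1+s)$. By a dimension count, there is a nonzero function

$$\psi(x)=a_0e^{\lambda_0x}+\sum_{j=1}^r(a_j+b_jx)e^{\lambda_jx}$$

that vanishes at the $2r$ sign changes of $h_G$. By zero counting, these zeros are simple and there are no others. Choose the sign of $\psi$ so that it is negative near $+\infty$. Then $\psi\in\Psi$, $\psi h_G\ge0$ and $b_r\le0$.

By (2), $D_G$ vanishes at every $t_j$, its derivative vanishes at $t_1,\dots,t_{r-1}$, and $D_G'(t_r)\ge0$. Equation (7) yields

$$\Lambda_G(\psi)=b_r(1+s)e^{\lambda_rt_r/2}D_G'(t_r)\le0,$$

contradicting (8). Hence $G$ has at most $r\le k$ support points.

**Step 3: global optimality.** Let $G$ be stationary with interior atoms $t_1,\dots,t_k$. Step 2 forces $r=k$. Take any other point $t_0\in\Theta$, now without regard to order, and construct $\psi$ as above. Then

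$$0<\Lambda_G(\psi)=a_0e^{\lambda_0t_0/2}D_G(t_0).$$

To find the sign of $a_0$, apply the $2k$ factors of $\prod_{j=1}^k(\partial-\lambda_j)^2$ to $\psi$ one at a time. We claim that after $i$ factors, the result has exactly $2k-i$ distinct zeros and is negative near $+\infty$.

Indeed, suppose this holds for $f$ at a stage $i<2k$, and let $z$ be its last zero. The next function is $e^{\lambda_jx}(e^{-\lambda_jx}f)'$. It takes a negative value to the right of $z$, and it has $2k-i-1$ zeros to the left of $z$. It solves an equation of order $2k-i$, so it has no further zeros. This proves the claim.

The final function is $a_0\prod_{j=1}^k(\lambda_0-\lambda_j)^2e^{\lambda_0x}$, so $a_0<0$. Therefore $D_G<0$ on $\Theta$ away from the atoms of $G$. By (1), $G$ is a maximizer, and any other maximizer is supported on these atoms and has the same fitted values. Almost surely there are $n\ge k$ distinct observations, so zero counting shows that the weights agree as well. □

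#### A.1.3 Proof of Theorem 1(b)

We construct a nearby distribution under which over-fitting is likely. Let $H$ be uniform on $k+1$ equally spaced points from $-R$ to $R$. Set

$$G_1=(1-\epsilon)\overline G+\epsilon H,\qquad\epsilon=M/\sqrt n,$$

where $M=M(k,R)$ is chosen below and $n\ge M^2$. By Proposition 1, $G_1$ has at most $2k+1$ atoms.

Suppose for now that the sample comes from $\mathbb P_1:=\mathbb P_{G_1}$, and define $W_n$ accordingly. Put $d=d_{2k+1}(\widehat G,G_1)$ and

$$f(\theta)=(\mathbb P_n-\mathbb P_1)\big[\phi_{1+s}(X-\theta)/p_{\widehat G}(X)\big].$$

By (6), the derivatives of $f$ of order at most $4k+2$ are bounded on $\Theta$ by $CW_n$. We have $\int f\,d\widehat G=0$, while $D_{\widehat G}\le0$ gives $\int f\,dG_1\le-\chi^2(\mathbb P_1,\mathbb P_{\widehat G})$. Hence

$$cd^2\le\chi^2(\mathbb P_1,\mathbb P_{\widehat G})\le\int f\,d(\widehat G-G_1)\le CdW_n.$$

The first inequality is Cauchy–Schwarz applied to the Hermite polynomials for variance $1+s$, and the last is Lemma 1. Thus $d\le CW_n$.

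If $\widehat k\le k$, choose a monic polynomial $q$ of degree $k$, with roots in $\Theta$, that vanishes on the support of $\widehat G$. Some atom of $H$ is at distance at least $R/k$ from all these roots. Therefore

$$c\epsilon\le\int q^2dG_1=\int q^2d(G_1-\widehat G)\le Cd\le CW_n.$$

By (6), $\mathbb P_1^{\otimes n}(\widehat k\le k)\le C/M^2$. Choose $M$ so that this is at most $1/2$.

Finally, (5) and the triangle inequality in $L^2(1/p_*)$ give $\chi^2(\mathbb P_1,\mathbb P_*)\le C(\mathcal B+\epsilon^2)$. By Cauchy–Schwarz,

$$\tfrac14\le\mathbb P_*^{\otimes n}(\widehat k>k)\big(1+\chi^2(\mathbb P_1,\mathbb P_*)\big)^n\le\mathbb P_*^{\otimes n}(\widehat k>k)\,e^{C(n\mathcal B+M^2)}.\qquad\square$$

#### A.1.4 Proof of Theorem 2

Put $A=1+\max_j|\theta_j^*|$, $y(x)=n\mathbb P_*(X>x)$ and $N(x)=\#\{i:X_i>x\}$. The standard normal hazard rate lies between $x$ and $x_++1$. The hazard rate of a mixture is a weighted average of those of its components, so

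$$x-A\le-(\log y)'(x)=np_*(x)/y(x)\le x_++A.\tag{9}$$

All estimates below are for sufficiently large $n$.

**Sufficiency.** We show that $\widetilde G=\widehat G$ with probability tending to one, for a suitable fixed $R$.

By Theorem 1(a), Corollary 1(a) and Lemma 3, with probability tending to one $\widehat G$ is the unique constrained maximizer, has $k$ atoms in $[-A,A]$, and satisfies $\|\widehat\beta-\beta^*\|\le C_*s$. Comparing corresponding components gives

$$\log\frac{p_*(x)}{p_{\widehat G}(x)}\le-\frac{sx^2}{2(1+s)}+C_*s(1+|x|)\le s\Big(C_1-\frac{x^2}4\Big),\tag{10}$$

where $C_1$ depends only on $G_*$. Gaussian integration yields $1+\overline D_{\widehat G}(\theta)\le e^{s(C_1-\theta^2/8)}$. Fix $R\ge3A$ with $R^2\ge8(C_1+1)$. Then

$$\overline D_{\widehat G}(\theta)\le-s/2\qquad\text{for }|\theta|\ge R.\tag{11}$$

Next fix $\eta\in(0,1)$ and define $u$ by $y(u)=\eta$, so that $u\sim\sqrt{2\log n}$. There is $M=M(\eta)\ge1$ such that, with probability at least $1-2\eta$,

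$$N(u)=0,\qquad N(x)-y(x)\le My(x)^{2/3}\quad\text{for all }x\le u.\tag{12}$$

The first statement fails with probability at most $\eta$. For the second, consider the points where $y=j^3<n$, for integers $j\ge1$. The binomial fourth moment bounds the probability of $N>j^3+M_0j^2$ at such a point by $4/(M_0^4j^2)$. These probabilities sum to at most $\eta$ for large $M_0$. For any $x\le u$, take $j=\lceil y(x)^{1/3}\rceil\le2(y(x)/\eta)^{1/3}$. Monotonicity gives $N(x)-y(x)\le(M_0+3)j^2$, where we use $N\le n$ if $j^3\ge n$. This proves (12).

For $\theta\ge R$, let $\lambda=\theta/(1+s)$ and $g(x)=\phi_{1+s}(x-\theta)/p_{\widehat G}(x)$. Then $|(\log g)'-\lambda|\le A$, and so $\lambda g/2\le g'\le2\lambda g$. On the event (12), integration by parts gives

$$n\big(D_{\widehat G}-\overline D_{\widehat G}\big)(\theta)=\int g'(N-y)\le M\int_{-\infty}^ug'y^{2/3}-\int_u^\infty g'y.\tag{13}$$

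Set $\gamma=\eta/(40M)$ and distinguish two cases.

*Case 1: $\lambda\ge(1-\gamma)u$.* By (9),

$$M\int_{-\infty}^ug'y^{2/3}\le2M\lambda g(u)\int_0^\infty e^{-[\lambda-A-\frac23(u+A)]z}dz\le\frac{10M\lambda g(u)}u,$$

$$\int_u^\infty g'y\ge\frac{\eta\lambda g(u)}2\int_0^1e^{-(\gamma u+2A+1)z}dz\ge\frac{\eta\lambda g(u)}{4\gamma u}.$$

The two final expressions are equal, so the right side of (13) is nonpositive.

*Case 2: $\lambda<(1-\gamma)u$.* Split the first integral in (13) at $v=(1-\gamma/2)u$. By (11), $\int g'y=n(1+\overline D_{\widehat G}(\theta))\le n$. By (9), $y(v)\ge\eta e^{\gamma u^2/4}$. Hence

$$\int_{-\infty}^vg'y^{2/3}\le n\eta^{-1/3}e^{-\gamma u^2/12}.$$

On $[v,u]$, we have $y^{2/3}\le\eta^{-1/3}y\le\eta^{-1/3}np_*$. We also have $x-\theta\ge\gamma u/3$ there, because $s\to0$. Using (10),

$$\int_v^ug'y^{2/3}\le2n\eta^{-1/3}e^{C_1}u^2\,\phi_{1+s}(\gamma u/3).$$

Both cases give $D_{\widehat G}(\theta)-\overline D_{\widehat G}(\theta)\le n^{-a}$ for some $a=a(\eta)>0$, uniformly in $\theta\ge R$. The same argument applies to $\theta\le-R$.

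Since $n^as_n\to\infty$, (11) now shows that $D_{\widehat G}<0$ outside $\Theta$ with probability at least $1-4\eta-o(1)$. On this event, (1) forces $\widetilde G$ to be supported in $\Theta$, so $\widetilde G=\widehat G$. As $\eta$ is arbitrary, sufficiency follows.

**Necessity.** If the condition fails, then $s_n\le n^{-a}$ along a subsequence, for some $a\in(0,1/4)$. We work along this subsequence. Put $\gamma=\sqrt a/2$, define $u$ by $y(u)=1$, and set

$$t=(1-\gamma)u,\qquad g(x)=\phi(x-t)/p_*(x).$$

Then $\mathbb P_*g=1$ and $|(\log g)'-t|\le A$. By (9), $np_*(u)\sim u$, so $g(u)/n=n^{-\gamma^2+o(1)}$.

Let $S_1=\sum_i\min\{g(X_i),g(u)\}$ and $S_2=\sum_i(g(X_i)-g(u))_+$. Then

$$n(\mathbb P_ng-1)=(S_1-\mathbb ES_1)+S_2-\mathbb ES_2.$$

Using (9) and $\gamma<1/4$, we obtain

$$\mathbb ES_2=\int_u^\infty g'y\le\frac{(t+A)g(u)}{\gamma u-2A}\le\frac{2g(u)}\gamma,$$

$$\mathrm{Var}(S_1)\le\int_{-\infty}^u2gg'y\le\frac{2(t+A)g(u)^2}{2t-u-3A}\le4g(u)^2.$$

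For fixed $T>0$, we have $y(u+T/u)\to e^{-T}$. With probability at least $e^{-T}/2$, some observation therefore exceeds $u+T/u$, in which case $S_2\ge(e^{2T/3}-1)g(u)$. By Chebyshev's inequality,

$$\mathbb P\big(S_1-\mathbb ES_1<-\tfrac12e^{2T/3}g(u)\big)\le16e^{-4T/3}.$$

For a sufficiently large fixed $T$, it follows that with probability at least $e^{-T}/4$,

$$\mathbb P_ng\ge1+g(u)/n=1+n^{-a/4+o(1)}.\tag{14}$$

Now suppose that $\mathbb P(\widetilde k=k)\to1$. By Lemma 3, with probability tending to one the parameters of $\widetilde G$ have error at most $C_*n^{-a}$, and also $\max_i|X_i|\le2u$. On this event, for every $i$,

$$\phi_{1+s}(X_i-t)/p_{\widetilde G}(X_i)\ge e^{-C_*u^2n^{-a}}g(X_i).$$

Together with (14), this gives $D_{\widetilde G}(t)>0$ with positive probability, contradicting the optimality of $\widetilde G$. □

### A.2 Proofs for the projection and the model bias

#### A.2.1 Proof of Proposition 1

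A minimizer exists by weak compactness and dominated convergence. It is unique because the divergence is strictly convex in $p_G$ and Gaussian convolution is injective. For $s=0$, it equals $G_*$.

For $s>0$, first-order optimality gives (2) with $\overline D_G$ in place of $D_G$. Replace $\mathbb P_n$ by $\mathbb P_*$ in Section A.1.2. Then $\Lambda_G(\psi)=\int\psi h_G\phi_{1+s}/p_G>0$ whenever $\psi\in\Psi$ and $\psi h_G\ge0$, so Step 2 applies unchanged. □

#### A.2.2 Proof of Proposition 2

By (5), $\mathcal B$ is comparable to $\inf_G\Delta(G)^2$. The upper bound follows from $\Delta(G_*)\le Cs$. For the lower bound, the coefficient of $\mathrm{He}_k(Z)$ in $Q_*(\theta+\sqrt sZ)$ is $s^{k/2}$. Hence, for every $G$,

$$C\Delta(G)\ge\int Q_*^2d\mu_G\ge k!\,s^k.$$

For (a), let $Y=\theta+\sqrt sZ$. Cauchy–Schwarz, Gaussian integration by parts and $\mathrm{Var}\,Q_*'(Y)\le Cs$ give

$$\mathbb EQ_*(Y)^2\ge\big(\mathbb E[ZQ_*(Y)]\big)^2=s\big(\mathbb EQ_*'(Y)\big)^2\ge s\big(\mathbb E[Q_*'(Y)^2]-Cs\big).$$

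Put $\kappa=\int(Q_*')^2dG_*$, which is positive because the atoms are distinct. Integrating over $G$ yields $C\Delta(G)\ge s(\kappa-C\Delta(G)-Cs)$. Thus $\Delta(G)\ge c\kappa s$ whenever $s\le c\kappa$.

For (b), the quadrature matches the first $2k-1$ moments of $\mathcal N(0,s)$, and both moments of order $2k$ are at most $Cs^k$. Thus $\Delta(\delta_0)\le Cs^k$. □

#### A.2.3 Proof of Proposition 3

In this proof, $\phi$ is the standard bivariate normal density, and one vertex lies on the positive first axis. The projection is unique, as in Section A.2.1, so it has the symmetries of the triangle. It converges weakly to $G_*$ as $s\to0$, since its KL divergence tends to zero.

Suppose that it has at most three atoms along a sequence $s\downarrow0$. It is then eventually uniform on the dilated triangle of some circumradius $r$, with $r\to\rho$. Denote the corresponding fitted density by $p_{r,s}$.

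Let $U=\partial_rp_{r,s}$ and $V=\partial_sp_{r,s}$, evaluated at $(\rho,0)$. Use the inner product $\langle f,g\rangle=\int fg/p_*$, and let $\Pi$ be the projection orthogonal to $U$. The score equation in $r$ gives $r-\rho=-s\langle U,V\rangle/\langle U,U\rangle+o(s)$. Since $\int\Pi V=0$, it follows that

$$\overline D_{\overline G}(0)=\int\phi_{1+s}\frac{p_*-p_{r,s}}{p_{r,s}}=-s\,\langle\Pi(\phi-p_*),\Pi V\rangle+o(s).\tag{15}$$

Put $H_2=|x|^2-2$ and $H_3=x_1^3-3x_1x_2^2$. Averaging the Hermite expansion over the three vertices gives

$$\frac{p_*}\phi=1+\frac{\rho^2H_2}4+\frac{\rho^3H_3}{24}+O(\rho^4),\qquad \frac U\phi=\frac{\rho H_2}2+\frac{\rho^2H_3}8+O(\rho^3),\qquad \frac V\phi=\frac{H_2}2+O(\rho^2).$$

Each remainder $O(\rho^j)$ is bounded by $C\rho^je^{C|x|}$. Therefore

$$V-\frac U\rho=\phi\Big(-\frac{\rho H_3}8+O(\rho^2)\Big),\qquad \phi-p_*+\frac{\rho U}2=\phi\Big(\frac{\rho^3H_3}{48}+O(\rho^4)\Big).$$

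Since $\int H_2H_3\phi=0$ and $\int H_3^2\phi=24$, the inner product in (15) equals $-\rho^4/16+o(\rho^4)$. Fix $\rho$ small enough that it is negative. Then $\overline D_{\overline G}(0)>0$ for small $s$, contradicting optimality. □

### A.3 Proofs for order selection and sample-based EM

#### A.3.1 Proof of Corollary 1

For fixed $G_*$, Proposition 2 gives $\mathcal B\asymp s_n^2$. By Theorem 1, $\mathbb P(\widehat k>k)\to0$ if and only if $ns_n^2\to\infty$. Lemma 3 excludes $\widehat k<k$ and gives the parameter rate. This proves (a).

If $ns_n^{2k}\to\infty$, then Theorem 1(a) and $\mathcal B\ge cs_n^{2k}$ give the uniform conclusion in (b). Otherwise, $ns_n^{2k}$ is bounded along a subsequence. Take $G_*$ as in Proposition 2(b), or any $G_*$ when $s_n=0$. Then $n\mathcal B$ is bounded, and Theorem 1(b) keeps $\mathbb P(\widehat k>k)$ away from zero. □

#### A.3.2 Proof of Corollary 2

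This is the only proof that relies on [2]. Its Theorem 3.6 states the following. For $m\ge k$, unconstrained population EM with the correct variance, started from positive weights and distinct means, satisfies $\mathrm{KL}(p_*,G^t*\phi)\to0$.

Convergence of $G*\phi$ to $p_*$ in KL implies weak convergence of $G$ to $G_*$. Hence there is $\epsilon>0$ with the following property. Every probability measure $G$ on $\mathbb R$ with at most $k$ atoms and $\mathrm{KL}(p_*,G*\phi)\le2\epsilon$ has exactly $k$ atoms, all in $(-A,A)$, where $A=1+\max_j|\theta_j^*|$.

Choose $T$ such that the population iterate $G^T$ has divergence less than $\epsilon$. Let $R$ exceed $A$ and the absolute values of all the means in $G^0,\dots,G^T$.

Since $s_n\to0$, the functions $\ell_n(G)$, $D_G(\theta)$ and $D_G'(\theta)$ converge in probability to their population versions at $s=0$, uniformly over $G$ on $\Theta$ and $\theta\in\Theta$. This follows from compactness, continuity and the envelope $Ce^{C|x|}$. The $T$th sample iterate therefore converges in probability to $G^T$. Since EM increases the likelihood, with probability tending to one every limit point $G$ satisfies $\mathrm{KL}(p_*,G*\phi)\le2\epsilon$.

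By Proposition 2(a), the event in Theorem 1(a) also has probability tending to one. On the intersection, every limit point has at most $k$ atoms, and hence exactly $k$ interior atoms. By the second assertion of Theorem 1(a), it equals $\widehat G$. The iterates lie in a compact set, so they converge to $\widehat G$. □
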